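# Partitioned Variational Inference over Log-Concave Models: Convergence Analysis and Damping Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned variational inference (PVI) is a standard framework for Bayesian federated learning. Its fixed points agree with centralized variational inference, but whether it reaches them has remained open. We study this question for log-concave likelihoods and show that the answer depends on the Gaussian family. With full covariance matrices and $n$ clients, synchronous PVI converges locally at a linear rate on every such model if its damping factor is at most $2/n$, and this threshold is sharp. With diagonal covariance matrices, PVI diverges on a two-client linear regression problem for every constant damping factor and every non-summable damping schedule. We give a server-side correction that restores local convergence without extra communication. Finally, we show that no universal damping factor guarantees convergence from a cold start, whereas a finite warm-up phase does. For smooth likelihoods and full covariances, the resulting number of rounds is polynomial.

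## I. Introduction

Federated learning trains a shared model on data that remain with their owners. Many applications also need a measure of uncertainty, which calls for a posterior distribution. PVI [1], [2] approximates the posterior by a product of the prior and one factor per client. Each client replaces its own factor by its true likelihood, solves a local variational problem, and returns a revised factor. The server accepts a fraction $\rho$ of the revision, called the damping factor.

Any fixed point of this procedure is stationary for the centralized variational objective [1], [2]. However, the iteration need not decrease that objective. Each client sees only a Gaussian summary of the others, and all clients may correct the same error at once. Damping is therefore tuned empirically. To our knowledge, it has not been known how much damping is needed, or whether any amount suffices, even for log-concave likelihoods.

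We make the following contributions.

- For full-covariance PVI, we prove that the exact threshold for local convergence is $\rho=2/n$. The result needs no smoothness, no similarity between clients and no large-sample limit. For smooth likelihoods, we obtain a dimension-free rate.
- For mean-field PVI, we construct a linear regression problem on which damping cannot prevent divergence. We then give a correction that restores local convergence on every log-concave model.
- We show that a cold start can fail for every fixed $\rho$. Introducing the likelihoods gradually makes both convergent methods reach the centralized solution from the standard initialization.

Section II reviews earlier work and Section III defines the model. Sections IV and V treat the two Gaussian families, Section VI treats global convergence, and Section VII concludes. All proofs are in the Appendix.

## II. Related Works

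PVI and its fixed-point property are due to Bui et al. [1] and Ashman et al. [2]. Private and particle-based versions appear in [3], [4], and Swaroop et al. [5] relate PVI to federated ADMM. The classical convergence theory behind ADMM [15] uses a fixed metric for both the local step and the aggregation. In PVI, the local metrics differ across clients and change with the iterates.

Centralized Gaussian variational inference is better understood. For log-concave models, its objective is convex in the mean and a square root of the covariance [6], and gradient methods have convergence guarantees [8], [9]. We use this convexity and the Gaussian derivative identities of [7]. Convexity alone does not make PVI stable, as Theorem 2 shows.

The closest stability analyses concern expectation propagation (EP) [10], [11], which replaces the local variational problem by moment matching. Heskes and Zoeter [12] show that stable fixed points of damped EP are minima of its free energy, and note that the converse can fail. Convergent double-loop variants are given in [12], [13]. Dehaene and Barthelmé [14] obtain stable regions in a large-data limit and explain oscillations by a comparison with Newton's method. Our cold-start example uses a similar limit. Our positive results hold for every data size.

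## III. System Model

A server and $n\ge2$ clients seek to approximate the density proportional to $p_0(x)\exp(-\sum_iV_i(x))$ on $\mathbb R^d$.

Let $\mathcal S$ be the space of all symmetric matrices (*full covariance*) or of all diagonal matrices (*mean field*). Let $\Pi$ be the orthogonal projection onto $\mathcal S$. For $\theta=(h,P)\in\mathbb R^d\times\mathcal S$ with $P\succ0$, write $q_\theta=N(P^{-1}h,P^{-1})$. The prior is $p_0=q_{\theta_0}$, where $\theta_0=(h_0,P_0)$.

**Assumption 1.** Each $V_i:\mathbb R^d\to\mathbb R$ is convex, and $|V_i(x)|\le ce^{c|x|}$ for some $c$.

Assumption 1 holds throughout. It covers linear, logistic, probit, Poisson and quantile regression. The next assumption is used only for explicit rates.

**Assumption 2.** Each function $\frac{L_i}{2}x^\top P_0x-V_i(x)$ is convex. We set $\kappa=1+\sum_iL_i$.

Client $i$ holds a *site* $\lambda_i=(h_i,T_i)\in\mathbb R^d\times\mathcal S$. The current approximation is $q_\theta$ with $\theta=\theta_0+\sum_i\lambda_i$. The standard initialization is $\lambda_i=0$.

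> **Algorithm 1: one round of synchronous PVI [1], [2].**
>
> 1. **Local step.** Each client forms its *cavity* $\theta_{-i}=\theta-\lambda_i$ and computes
> $$\hat\theta_i=\arg\min_{\theta'}\ \mathbb E_{q_{\theta'}}V_i+\mathrm{KL}(q_{\theta'}\|q_{\theta_{-i}}).\tag{1}$$
> 2. **Upload.** It sends the proposal $\hat\lambda_i=\hat\theta_i-\theta_{-i}$.
> 3. **Damping.** The server sets $\lambda_i\leftarrow(1-\rho)\lambda_i+\rho\hat\lambda_i$, where $\rho\in(0,1]$.

*Sequential* PVI applies these steps to one client at a time, in cyclic order. The following lemma combines facts from [1], [6] and [7].

**Lemma 1.** *Problem (1) has a unique solution, which is smooth in the cavity. Positive semidefinite site precisions remain so. PVI has exactly one fixed point $\lambda^*$ with positive definite cavity precisions. Its approximation $q^*$ is the unique minimizer of $\sum_i\mathbb E_qV_i+\mathrm{KL}(q\|p_0)$ in the chosen family.*

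We call an iteration *locally contracting* if its Jacobian at $\lambda^*$ has operator norm below one in some norm. It then converges linearly from a neighborhood of $\lambda^*$. We call it *unstable* if that Jacobian has an eigenvalue of modulus above one.

## IV. Full-Covariance PVI

**Theorem 1.** *Consider synchronous full-covariance PVI.*

*a) For every model and every $0<\rho\le2/n$, it is locally contracting.*

*b) Under Assumption 2, the operator norm in a) is at most*
$$1-\frac{\rho(2-\rho n)}{108\,\kappa}.$$

*c) For every $\rho>2/n$, it is unstable on some one-dimensional Poisson regression model with identical clients.*

Three remarks follow.

1. The eigenvalues of the undamped Jacobian $\mathcal J$ lie in the open disc with diameter $[1-n,1]$. In particular, two clients need no damping locally.
2. A sequential sweep has Jacobian $I+\rho(\mathcal J-I)+O(\rho^2)$. Sequential PVI is therefore locally contracting for all sufficiently small $\rho$, depending on the model.
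3. The proof uses a property specific to full covariances. A site stores the entire averaged Hessian, so a shift of the local mean alone leaves its linear coefficient about the mean of $q^*$ unchanged to first order. This lets us apply convexity along a direction chosen separately for each client, which differs from the direction in which that client moves.

## V. Mean-Field PVI

### A. Divergence

**Theorem 2.** *There is a Bayesian linear regression model with $n=2$ and $d=18$ for which the following hold.*

*a) Let $\rho_t\in(0,1]$ be any damping sequence with $\sum_t\rho_t=\infty$. Starting from zero sites, synchronous mean-field PVI produces an unbounded sequence of posterior means.*

*b) Sequential mean-field PVI is unstable for every $\rho\in(0,1]$.*

*For every $\gamma>1$, such a model also exists, in some dimension, with $\gamma^{-2}T_2^*\preceq T_1^*\preceq\gamma^2T_2^*$.*

Part a) covers adaptively chosen damping factors. The last statement shows that arbitrarily small differences between site precisions can cause divergence.

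### B. Balanced PVI

Let $m$ and $m^+$ be the means of $q_\theta$ before and after a round. Let $\bar T$ be the average of the updated site precisions. *Balanced PVI* adds one server step to Algorithm 1:
$$h_i\leftarrow h_i+2(T_i-\bar T)(m^+-m).\tag{2}$$
These corrections sum to zero, so they leave $q_\theta$ unchanged. They vanish when $m^+=m$, so the fixed point is also unchanged.

Let $P^*$ be the precision of $q^*$, and define
$$s=\max_{i,j}\frac{(T_i^*+P_0/n)_{jj}}{P^*_{jj}}\in[1/n,1).$$
This is the largest share of a coordinate's precision held by one client.

**Theorem 3.** *Balanced mean-field PVI is locally contracting whenever*
$$0<\rho\le\frac{2(1-s)}{n-1}.\tag{3}$$
*If all $V_i$ are quadratic, it then converges linearly from every initialization with $T_i\succeq0$.*

Under Assumption 2, every $\rho\le2/(n\kappa)$ satisfies (3). If the $T_i^*$ are all equal, then $s=1/n$ and (2) vanishes to first order. In that case, ordinary mean-field PVI is locally contracting for $\rho\le2/n$. The condition $\gamma>1$ in Theorem 2 is therefore necessary.

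## VI. Global Convergence

A suitable starting procedure is needed even in dimension one, where the two families coincide.

**Theorem 4.** *For every $n\ge2$ and $\rho\in(0,1]$, there is a one-dimensional model on which Algorithm 1, started from zero sites, does not converge.*

A *warm-up of length $K$* starts from zero sites and replaces $V_i$ by $\min\{1,t/K\}V_i$ in round $t$.

**Theorem 5.** *a) For every model and $0<\rho\le2/n$, there is a $K_0$ such that full-covariance PVI with any warm-up length $K\ge K_0$ converges linearly to $\lambda^*$. The same holds for balanced mean-field PVI under (3), with $s$ replaced by its maximum over the models $(\eta V_i)_i$, $\eta\in[0,1]$. This maximum is below one.*

*b) Consider full-covariance PVI under Assumption 2, with $\rho=1/n$. Choose coordinates in which $p_0=N(0,I)$, and let $G=\max_i|\nabla V_i(0)|$. Then $K_0$ can be taken to be a universal polynomial in $n,d,\kappa,G$. For $\varepsilon\in(0,1)$, the Euclidean distance to $\lambda^*$ is at most $\varepsilon$ after*
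$$K+\lceil216\,n\kappa\log(1/\varepsilon)\rceil$$
*rounds.*

## VII. Conclusions

For log-concave models, full-covariance PVI has the sharp local damping threshold $2/n$. Mean-field PVI has no positive threshold, but balancing restores local convergence. Warm-up extends both positive results to the standard initialization.

Our analysis assumes exact local solutions, and we do not claim that (3) is sharp. The model in Theorem 4 depends on $\rho$. We have not decided whether every fixed full-covariance model admits a sufficiently small damping factor that removes the need for warm-up.

## Appendix

### A. Standard facts and proof of Lemma 1

By Assumption 1, $f_i(m,\Sigma)=\mathbb E_{N(m,\Sigma)}V_i$ is smooth for $\Sigma\succ0$. Differentiating the Gaussian density gives the identity [7]
$$\nabla_\Sigma f_i=\tfrac12\nabla_m^2f_i.\tag{4}$$

Let $X\sim N(0,I)$ and write $\Sigma=C^2$, with $C\in\mathcal S$ positive definite. For a cavity $(h,P)$, the objective in (1) is, up to a constant,
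$$\mathbb EV_i(m+CX)+\tfrac12m^\top Pm-h^\top m+\tfrac12\operatorname{tr}(PC^2)-\log\det C.$$
The first term is convex in $(m,C)$, as observed in [6]. The sum is strongly convex and tends to infinity at the boundary of its domain. It has a unique stationary point, which is smooth in $(h,P)$ by the implicit function theorem.

By (4), stationarity means
$$Pm+\nabla_mf_i=h,\qquad\Sigma^{-1}=P+\Pi\nabla_m^2f_i.\tag{5}$$
Equivalently, the proposal is
$$\hat T_i=\Pi\nabla_m^2f_i\succeq0,\qquad\hat h_i=\hat T_im-\nabla_mf_i.\tag{6}$$

At a fixed point, all local solutions equal $q_\theta$. Summing (6) gives the stationarity condition for the centralized problem, so $q_\theta=q^*$. Equation (6) then determines the sites. Conversely, these sites make $q^*$ satisfy (5) for every client. ∎

### B. Linearization

Let $q^*=N(m_*,C_*^2)$. The substitution $x=m_*+C_*x'$ acts linearly on natural parameters and preserves $\mathcal S$. It commutes with Algorithm 1 and with (2). We may therefore assume $q^*=N(0,I)$.

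In Appendices B, C and E, $T_i$ denotes the fixed-point precision in these coordinates, and $T_0$ denotes the prior precision. Thus $\sum_{i=0}^nT_i=I$. Fix $\kappa\ge1$ with $T_0\succeq I/\kappa$. Under Assumption 2, the value given there qualifies.

Let $H_i$, $V_i^{(3)}$ and $V_i^{(4)}$ be the second, third and fourth derivatives of $f_i$ in $m$ at $(0,I)$. Square brackets denote tensor contraction. By (6), $T_i=\Pi H_i$.

For $T\succeq0$, put $|v|_T^2=v^\top Tv$ on vectors and $\langle B,B'\rangle_T=\frac12\operatorname{tr}(BTB')$ on $\mathcal S$. An omitted subscript means $T=I$. A quadratic form and its polarization share the same symbol. Bold letters denote $n$-tuples.

Perturb site $i$ by $(u_i,-U_i)$, and let $(z_i,-Z_i)$ be the first-order change of its proposal. Set
$$\delta_i=z_i-u_i,\quad\Delta_i=Z_i-U_i,\quad u=\sum_iu_i,\quad U=\sum_iU_i,\quad\Delta=\sum_i\Delta_i.$$
The linearized round maps $e=(\mathbf u,\mathbf U)$ to $e+\rho\dot e$, where $\dot e=(\boldsymbol\delta,\boldsymbol\Delta)$. The mean and covariance of the $i$th local solution change by
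$$a_i=u+\delta_i,\qquad B_i=U+\Delta_i.$$
Differentiating (6) with the help of (4) gives
$$z_i=(T_i-H_i)a_i-\tfrac12V_i^{(3)}[B_i],\qquad Z_i=-\Pi\bigl(V_i^{(3)}[a_i]+\tfrac12V_i^{(4)}[B_i]\bigr).\tag{7}$$
In particular,
$$a_i=0\text{ and }B_i=0\text{ for all }i\quad\Longrightarrow\quad e=0.\tag{8}$$
Indeed, (7) then gives $z_i=0$ and $Z_i=0$. Hence $u_i=u$ and $U_i=U$ for all $i$, which forces $e=0$ because $n\ge2$.

For $v\in\mathbb R^d$ and $B\in\mathcal S$, the function $t\mapsto\mathbb EV_i(X+t(v+BX/2))$ is convex. By (4), its second derivative at zero is
$$Q_i(v,B)=v^\top H_iv+V_i^{(3)}[v,B]+\tfrac14V_i^{(4)}[B,B]+\tfrac12|B|_{T_i}^2\ge0.$$
Substituting (7) yields, for either family,
$$Q_i(a_i,B_i)=|a_i|_{T_i}^2-a_i^\top z_i-\langle B_i,Z_i\rangle+\tfrac12|B_i|_{T_i}^2.\tag{9}$$
For full covariances, $H_i=T_i$ and $V_i^{(3)}[B_i]=-2z_i$. We then have, for every $v$,
$$Q_i(v,B_i)=|v|_{T_i}^2-2v^\top z_i+a_i^\top z_i-\langle B_i,Z_i\rangle+\tfrac12|B_i|_{T_i}^2.\tag{10}$$

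The next lemma controls the matrix terms in both identities. Define
$$W(\mathbf U)=\sum_i|U_i|^2+\Bigl(1-\frac2n\Bigr)|U|^2,\qquad E=|U|^2+\frac2n\langle U,\Delta\rangle+\sum_i|\Delta_i|^2,$$
$$R_T=|\bar B|_T^2+\Bigl(1-\frac1n\Bigr)\sum_i|B_i-\bar B|_T^2,\qquad\Gamma=\frac12\sum_i|B_i|_{T_i}^2,$$
where $\bar B=U+\Delta/n$ is the average of the $B_i$. Write $R=R_I$.

**Lemma 2.** *We have $\sum_i\langle B_i,Z_i\rangle=W(\mathbf U,\boldsymbol\Delta)+E$, and*
$$E-\Gamma\ \ge\ \frac1nW(\boldsymbol\Delta)+\frac R\kappa\ \ge\ \frac E\kappa\ \ge\ 0.$$

*Proof.* The identity follows by expanding $\sum_i\langle U+\Delta_i,U_i+\Delta_i\rangle$. A second expansion gives $E=W(\boldsymbol\Delta)/n+R$.

The deviations $B_i-\bar B$ sum to zero. By Cauchy–Schwarz, for each $k$,
$$|B_k-\bar B|_T^2\le\Bigl(1-\frac1n\Bigr)\sum_i|B_i-\bar B|_T^2.$$
Consequently,
$$\tfrac12|B_k|_T^2\le|\bar B|_T^2+|B_k-\bar B|_T^2\le R_T.$$
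Take $T=T_k$ and sum over $k$. Since $R_T$ is linear and monotone in $T$, we get $\Gamma\le R_{I-T_0}\le(1-1/\kappa)R$. The inequalities follow. ∎

### C. Proof of Theorem 1

**Part a).** Put $\sigma=1/(2\kappa)$ and
$$S_i=\frac{T_i+(T_0-\sigma I)/n}{1-\sigma}.$$
These matrices satisfy
$$\sum_iS_i=I,\qquad T_i\preceq(1-\sigma)S_i,\qquad\frac\sigma nI\preceq S_i\preceq\Bigl(1-\frac\sigma2\Bigr)I.\tag{11}$$
Define
$$N(\mathbf u)=\sum_i|u_i|_{S_i^{-1}-I}^2,\qquad D(\mathbf u)=\sum_i|u_i|_{S_i^{-1}}^2-|u|^2=\sum_i|u_i-S_iu|_{S_i^{-1}}^2.$$
The form $N$ is positive definite. It is the block-diagonal part of the positive semidefinite form $D$, so Cauchy–Schwarz gives $0\le D\le nN$.

Our Lyapunov function is the positive definite form
$$\mathcal L(e)=W_a(\mathbf u)+W(\mathbf U),\qquad W_a=N+\Bigl(1-\frac2n\Bigr)D.$$

Using $a_i=u-u_i+z_i$ and $\mathbf z=\mathbf u+\boldsymbol\delta$, we obtain
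$$\begin{aligned}\sum_i\bigl(|z_i|_{S_i^{-1}}^2-a_i^\top z_i\bigr)&=N(\mathbf z)-N(\mathbf z,\mathbf u)+D(\mathbf z,\mathbf u)\\&=W_a(\mathbf u,\boldsymbol\delta)+E_a,\end{aligned}\tag{12}$$
where
$$E_a=D(\mathbf u)+\frac2nD(\mathbf u,\boldsymbol\delta)+N(\boldsymbol\delta).$$
Completing the square gives $E_a=W_a(\boldsymbol\delta)/n+R_a$, with
$$R_a=D(\mathbf u+\boldsymbol\delta/n)+\Bigl(1-\frac1n\Bigr)\Bigl(N(\boldsymbol\delta)-\frac1nD(\boldsymbol\delta)\Bigr)\ge0.$$

Now apply (10) with $v_i=S_i^{-1}z_i$. By (11),
$$2v_i^\top z_i-|v_i|_{T_i}^2\ge(1+\sigma)|z_i|_{S_i^{-1}}^2.$$
Set $Y=\sum_i|z_i|_{S_i^{-1}}^2$ and $\mathcal D=-\mathcal L(e,\dot e)$. Summing (10), and using (12) and Lemma 2, gives
$$\mathcal D\ \ge\ \sum_iQ_i(v_i,B_i)+E_a+\sigma Y+(E-\Gamma).\tag{13}$$
All four terms are nonnegative, and
$$\mathcal D\ \ge\ \frac1n\mathcal L(\dot e)+R_a+\sigma Y+\frac R\kappa.$$

Suppose $R_a=Y=R=0$. Then every $B_i$ and $z_i$ vanishes, so $\boldsymbol\delta=-\mathbf u$. The equation $R_a=0$ gives first $D(\mathbf u)=0$ and then $N(\mathbf u)=0$. Hence $\mathbf u=0$ and every $a_i=0$, so $e=0$ by (8).

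For $e\ne0$, we therefore have $\mathcal L(\dot e)<n\mathcal D$, and
$$\mathcal L(e+\rho\dot e)=\mathcal L(e)-2\rho\mathcal D+\rho^2\mathcal L(\dot e)<\mathcal L(e)-\rho(2-\rho n)\mathcal D.\tag{14}$$
Compactness of the unit sphere proves a) in the norm $\sqrt{\mathcal L}$.

**Part b).** By (14), it suffices to show that $\mathcal L(e)\le54\kappa\mathcal D$. Cauchy–Schwarz, $D\le nN$ and $1-n^{-1/2}\ge1/4$ give
$$E\ge\tfrac14\Bigl(|U|^2+\sum_i|\Delta_i|^2\Bigr),\qquad E_a\ge\tfrac14\bigl(D(\mathbf u)+N(\boldsymbol\delta)\bigr).\tag{15}$$
From (13) and Lemma 2, we have $\Gamma\le E\le\kappa\mathcal D$ and $N(\mathbf z)\le Y\le2\kappa\mathcal D$. Thus
$$W_a(\mathbf u)\le2N(\mathbf z)+2N(\boldsymbol\delta)+D(\mathbf u)\le12\kappa\mathcal D.$$

Next,
$$v_i-a_i=S_i^{-1}(u_i-S_iu)+(S_i^{-1}-I)\delta_i.$$
Since $(S_i^{-1}-I)S_i(S_i^{-1}-I)\preceq S_i^{-1}-I$, it follows that
$$\sum_i|v_i-a_i|_{S_i}^2\le2D(\mathbf u)+2N(\boldsymbol\delta)\le8E_a.$$
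The form $Q_i$ is positive semidefinite and $Q_i(v,0)\le|v|_{S_i}^2$. Hence
$$\sum_iQ_i(a_i,B_i)\le2\sum_iQ_i(v_i,B_i)+16E_a\le16\mathcal D.$$

By (7),
$$|Z_i|^2=-Q_i\bigl((0,Z_i),(a_i,B_i)\bigr)+\tfrac12\langle Z_i,B_i\rangle_{T_i}.$$
Assumption 2 and $T_0\preceq I$ give $Q_i(0,Z_i)\le L_i|Z_i|^2/2$. By Cauchy–Schwarz,
$$|Z_i|\le\sqrt{L_iQ_i(a_i,B_i)/2}+\tfrac12|B_i|_{T_i}.$$
Squaring and summing yields $\sum_i|Z_i|^2\le16\kappa\mathcal D+\Gamma\le17\kappa\mathcal D$. Finally, (15) gives
$$W(\mathbf U)\le2\sum_i|Z_i|^2+2\sum_i|\Delta_i|^2+|U|^2\le42\kappa\mathcal D.$$
Adding the bounds on $W_a$ and $W$ proves b).

**Part c).** Take the prior $N(0,2)$ and $V_i(x)=c\cosh(bx)$, where $cb^2e^{b^2/2}=1/(2n)$. This is the negative log-likelihood of two zero Poisson counts with covariates $\pm b$ and exposure $c/2$.

By (5), $q^*=N(0,1)$. Moreover, $V_i^{(3)}=0$ and $V_i^{(4)}=2r$, where $r=b^2/(4n)$. For $u_i=0$ and $U_i=1$, equation (7) gives $z_i=0$ and $Z_i=-r(n-1+Z_i)$. The damped Jacobian therefore has the eigenvalue
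$$1-\rho-\rho(n-1)\frac r{1+r}.$$
As $b\to\infty$, this tends to $1-\rho n<-1$. ∎

### D. Proof of Theorem 2

**The model.** Split $2k$ coordinates into two groups of size $k\ge2$. For group $g$, let $I_g$ be its coordinate projection and $o_g$ its indicator vector normalized to unit length. Put $O=(o_1\ o_2)$, and let $J$ exchange the coordinates of $\mathbb R^2$.

Choose positive $p,\alpha,\beta,w_1,w_2$ with $w_1^2\le k\alpha$ and $w_2^2\le k\beta$. Let $w=(w_1,-w_2)^\top$ and
$$H_1=Oww^\top O^\top+\frac{k\alpha-w_1^2}{k-1}(I_1-o_1o_1^\top)+\frac{k\beta-w_2^2}{k-1}(I_2-o_2o_2^\top).$$
Then $H_1\succeq0$, and its diagonal part is $D_1=\alpha I_1+\beta I_2$. Put $b_1=Ow$. Obtain $H_2,D_2,b_2$ by exchanging the groups, and set
$$V_i(x)=\tfrac12x^\top H_ix-b_i^\top x,\qquad\theta_0=(-b_1-b_2,\ pI).$$
Since $b_i$ lies in the range of $H_i$, each $V_i$ is a least-squares loss up to a constant.

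**The iteration.** By (6), $\hat T_i=D_i$. The site precisions at round $t$ are therefore $\tau_tD_i$, where
$$\tau_t=1-\prod_{j<t}(1-\rho_j)\to1.$$
For $e_i=h_i-b_i$, equations (5) and (6) give
$$\hat e_1=(D_1-H_1)(pI+\tau_tD_2+H_1)^{-1}e_2,$$
and symmetrically for $\hat e_2$. All these matrices preserve the range of $O$. Hence $e_1^t=O\xi^t$ and $e_2^t=OJ\xi^t$, with
$$\xi^0=-w,\qquad\xi^{t+1}=\xi^t+\rho_t(F_{\tau_t}-I)\xi^t.\tag{16}$$
Here
$$F_\tau=\bigl(\operatorname{diag}(\alpha,\beta)-ww^\top\bigr)M_\tau^{-1}J,\qquad M_\tau=\operatorname{diag}(p+\tau\beta,p+\tau\alpha)+ww^\top.$$
Direct calculation gives
$$\operatorname{tr}F_\tau=\frac{(2p+(1+\tau)(\alpha+\beta))w_1w_2}{\det M_\tau},\qquad\det F_\tau=\frac{\alpha w_2^2+\beta w_1^2-\alpha\beta}{\det M_\tau}.$$

We choose the parameters so that
$$4<(\operatorname{tr}F_1)^2<4\det F_1.\tag{17}$$
For $(k,p,\alpha,\beta,w_1,w_2)=(9,1,90,9,3,9)$, the trace is $5400/2539$ and the determinant is $6561/2539$. Thus (17) holds with $d=18$.

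For any $\gamma>1$, take instead $\alpha=\gamma^2$, $\beta=1$, $w_2=\gamma w_1$, $p=1/w_1$ and $k=\lceil w_2^2\rceil$. As $w_1\to\infty$, the trace tends to $\gamma+\gamma^{-1}$ and the determinant tends to $(\gamma^2+\gamma^{-2})/2$. Hence (17) holds for large $w_1$.

**Part a).** Each $F_\tau$ has positive trace and determinant, so its eigenvalues have positive real parts. Every step of (16) is therefore invertible, and $\xi^t\ne0$.

By (17), $F_1$ has nonreal eigenvalues with real part above one. In a suitable inner product, $F_1-I$ is a positive multiple of $I$ plus a skew-symmetric map. For some $c>0$ and all large $t$, it follows that $\|\xi^{t+1}\|\ge(1+c\rho_t)\|\xi^t\|$. Thus $\|\xi^t\|\to\infty$.

Write $y_t=\xi_1^t+\xi_2^t$ and $\pi_t=\xi_1^t-\xi_2^t$. The posterior mean is
$$\frac{y_t(o_1+o_2)}{p+\tau_t(\alpha+\beta)}.$$
Suppose $y_t$ were bounded, so that $|\pi_t|\to\infty$. Since $(1,-1)^\top$ is not an eigenvector of $F_1$, equation (16) gives
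$$y_{t+1}-y_t=(c'+o(1))\rho_t\pi_t,\qquad c'\ne0.$$
Hence $\rho_t\pi_t$ is bounded, and by (16) so is $\pi_{t+1}-\pi_t$. The sign of $\pi_t$ is therefore eventually constant. Summing the last display contradicts the boundedness of $y_t$.

**Part b).** We use Young's relation for successive relaxation [16]. Hold the precisions at their fixed values, and write $e_1=O\xi$ and $e_2=OJ\xi'$. A sweep gives
$$\xi_+=(1-\rho)\xi+\rho F_1\xi',\qquad\xi'_+=(1-\rho)\xi'+\rho F_1\xi_+.$$
Let $F_1f=\zeta f$, with $f\ne0$. If $\nu^2-\rho\zeta\nu-(1-\rho)=0$, then $(f,\nu f)$ is an eigenvector with eigenvalue $\nu^2$.

For $\rho=1$, take $\nu=\zeta$. For $\rho<1$, suppose both roots lie in the closed unit disc. Their product has modulus $1-\rho$, so $r=|\nu|\in[1-\rho,1]$. Then
$$\rho\operatorname{Re}\zeta=\operatorname{Re}\Bigl(\nu-\frac{1-\rho}\nu\Bigr)\le\Bigl|r-\frac{1-\rho}r\Bigr|\le\rho.$$
This contradicts $\operatorname{Re}\zeta>1$. ∎

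### E. Proof of Theorem 3

Use the coordinates of Appendix B, and now put $S_i=T_i+T_0/n$. Then $\sum_iS_i=I$, $S_i\preceq sI$ and $T_i-\bar T=S_i-I/n$. Define
$$\tilde u_i=u_i-2(S_i-I/n)u.$$
This change of variables is invertible because $\sum_i\tilde u_i=u$. The linearized balanced round is
$$\tilde u_i\mapsto\tilde u_i+\rho\delta_i,\qquad U_i\mapsto U_i+\rho\Delta_i.$$

We use $\mathcal L'=W(\tilde{\mathbf u})+W(\mathbf U)$, with $W$ defined on vector tuples by the same formula. Its first term plays the role of the primal-dual distance in splitting methods [15].

We have $a_i=u+\delta_i$ and
$$z_i-S_ia_i=\tilde u_i+(S_i-2I/n)u+(I-S_i)\delta_i.$$
The first two terms on the right sum to zero over $i$. Expanding therefore gives
$$\sum_i\bigl(a_i^\top z_i-|a_i|_{S_i}^2\bigr)=W(\tilde{\mathbf u},\boldsymbol\delta)+\sum_i|\delta_i|_{I-S_i}^2.$$
Also, $W(\boldsymbol\delta)\le(n-1)\sum_i|\delta_i|^2$. Summing (9) and applying Lemma 2 yields
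$$-W(\tilde{\mathbf u},\boldsymbol\delta)-W(\mathbf U,\boldsymbol\Delta)\ge\frac{1-s}{n-1}W(\boldsymbol\delta)+\frac1nW(\boldsymbol\Delta)+\frac1n\sum_i|a_i|_{T_0}^2+\frac R\kappa.$$
Since $\rho/2\le(1-s)/(n-1)\le1/n$, one linearized round decreases $\mathcal L'$ by at least
$$2\rho\Bigl(\frac1n\sum_i|a_i|_{T_0}^2+\frac R\kappa\Bigr).$$
By (8), this is positive for $e\ne0$. The iteration is locally contracting.

For quadratic $V_i$, the precisions converge geometrically and independently of the $h_i$. The $h_i$ then follow an affine recursion whose coefficients converge geometrically. Its limiting matrix is a diagonal block of the block-triangular Jacobian, so its spectral radius is below one. Linear convergence follows. ∎

### F. Proof of Theorem 4

Write $\mathrm i=\sqrt{-1}$, and set
$$\omega_0=\frac{\rho(2-\rho+\mathrm i\rho)}{1+(1-\rho)^2},\qquad\epsilon=\tfrac12\operatorname{Im}\omega_0,\qquad b=\frac3\epsilon,\qquad c=\frac{2b+1}\epsilon.$$
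Take the prior $N(0,1)$ and
$$V_1(x)=\tfrac c2(|x|-A)_+^2,\qquad V_2(x)=Ab|x|,$$
where $A$ is large. All other clients have $V_i=0$, and their sites remain zero.

Write $h_1=Acu$, $h_2=-Abv$ and $\omega=u+\mathrm iv$. Consider states with
$$\epsilon\le|u|,|v|\le2,\qquad0\le T_1\le c,\qquad0\le T_2\le1.$$
Both local solutions have variance at most one. By (5), each local mean has the sign of its cavity's linear parameter, and its magnitude is $O(A)$.

For client 1, equation (5) gives $3A\le2|m|+c(|m|-A)_++c$. Hence $|m|-A\ge(A-c)/(c+2)$. For client 2, it gives $|m|\ge A/(1+c)$. Each local Gaussian is thus concentrated on one polynomial piece of its loss, with tails of order $e^{-\Omega(A^2)}$. By (6), uniformly over these states as $A\to\infty$,
$$\hat u=-\operatorname{sgn}v+o(1),\qquad\hat v=\operatorname{sgn}u+o(1),\qquad\hat T_1\in[0,c],\qquad\hat T_2=o(1).$$

The precision bounds are preserved, and
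$$\omega^+=(1-\rho)\omega+\rho\,\mathrm i(\operatorname{sgn}u+\mathrm i\operatorname{sgn}v)+\rho\,o(1).$$
Without the error term, this map sends $\mathrm i^t\omega_0$ to $\mathrm i^{t+1}\omega_0$. These four points have modulus at most $\sqrt2$ and distance at least $2\epsilon$ from both axes, where $\epsilon\le1/2$.

Choose $A$ so that the $o(1)$ term is at most $\epsilon$. Starting from $\omega_0$ and zero precisions, induction gives $|\omega^t-\mathrm i^t\omega_0|\le\epsilon$. Since $|h_1|\ge A(2b+1)$ and $|h_2|\le2Ab$, the posterior mean has the sign of $u^t$ and magnitude at least $A/(c+2)$. It changes sign infinitely often.

To start from zero sites, add $h_i^0x$ to $V_i$ for $i=1,2$, and add $h_1^0+h_2^0$ to the prior's linear parameter. This translates each site by $-(h_i^0,0)$ and leaves every local objective and every $q_\theta$ unchanged. ∎

### G. Proof of Theorem 5

**Part a).** We follow the standard argument for slowly varying systems [17]. For the model $(\eta V_i)_i$, let $\Psi_\eta$ be one round and $\lambda_\eta$ its fixed point. By Appendix A, both are smooth in $\eta\in[0,1]$, and $\lambda_0=0$.

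By compactness, one value of $\kappa$ serves all $\eta$, and the maximum of $s$ is below one. Let $\|\cdot\|_\eta$ be the norm from Appendix C or E, expressed in the original coordinates. It is continuous in $\eta$.

Theorems 1 and 3, together with compactness, give a $c>0$ such that each Jacobian has norm at most $1-2c$. Taylor's theorem then gives an $r>0$ with
$$\|\Psi_\eta(\lambda)-\lambda_\eta\|_\eta\le(1-c)\|\lambda-\lambda_\eta\|_\eta\quad\text{if }\|\lambda-\lambda_\eta\|_\eta\le r.\tag{18}$$
By uniform continuity, there is a $K_0$ such that, whenever $|\eta'-\eta|\le1/K_0$,
$$\|\cdot\|_{\eta'}\le(1+c/2)\|\cdot\|_\eta,\qquad\|\lambda_{\eta'}-\lambda_\eta\|_{\eta'}\le cr/2.\tag{19}$$
Since $(1+c/2)(1-c)r+cr/2\le r$, every round begins within distance $r$ of its current fixed point. Once $\eta=1$, inequality (18) gives linear convergence.

**Part b).** Theorem 1 b) allows $c=1/(216n\kappa)$. Call a quantity *moderate* if its size is bounded by a universal polynomial in $n,d,\kappa,G$.

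We have $|V_i(x)-V_i(0)|\le G|x|+\kappa|x|^2$. Differentiating the Gaussian density shows that the derivatives of $\mathbb EV_i(m+CX)$ of orders one to three are moderate whenever $m$, $C$ and $C^{-1}$ are.

The centralized precision lies between $I$ and $\kappa I$ for every $\eta$. Strong monotonicity of the first equation in (5) bounds the centralized mean by $nG+\kappa\sqrt d$. Thus $\lambda_\eta$ is moderate.

Within Euclidean distance $1/(2n)$ of $\lambda_\eta$, all cavity precisions lie between $I/2$ and $2\kappa I$. By (5), the local values of $m$, $C$ and $C^{-1}$ are moderate there. The local and centralized objectives are $\frac12$-strongly convex in $(m,C)$. Implicit differentiation therefore shows that $d\lambda_\eta/d\eta$ is moderate, and so is the second derivative of $\Psi_\eta$ on this neighborhood.

The matrix defining $\|\cdot\|_\eta$ is obtained from $\lambda_\eta$ by sums, products, the inverses $S_i^{-1}$, and the change of coordinates in Appendix B. By (11), this matrix, its inverse and its derivative in $\eta$ are moderate.

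We can consequently choose $1/r$ moderate in (18), with the corresponding balls contained in Euclidean balls of radius $1/(2n)$. We can then choose $K_0$ moderate in (19). After the warm-up and $t$ further rounds, the Euclidean error is at most $(1-c)^t\le e^{-ct}$. This proves the stated round bound. ∎
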